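\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\dg}{\operatorname{dg}}

\title{Memory-free dynamics for the TAP equations of inhomogeneous Ising models with sign invariant couplings and delocalized response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the memory-free algorithm of \c{C}akmak and Opper for the Thouless--Anderson--Palmer (TAP) equations to inhomogeneous Ising models. The couplings form a deterministic matrix conjugated by random signs. The fields, whose moduli are bounded away from zero and infinity, and the Onsager coefficients may vary from site to site. We assume that the parameters of the algorithm are bounded in operator norm and asymptotically self-consistent, and that the linear response matrix is asymptotically diagonal in an entrywise $\ell^4$ norm. With the thermodynamic limit taken first, we prove that the algorithm converges if and only if the growth rate $\mu$ of an explicit positive map on matrices is at most one. In that case $\mu$ is the exact rate of convergence. For rotation invariant couplings the threshold is the de Almeida--Thouless line. We also give a finite-size bound which, for an $\ell^4$ defect $\delta$, covers of order $\ln(1/\delta)/\ln\ln(1/\delta)$ iterations.
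\end{abstract}

\section{Introduction}
The TAP equations replace the computation of the magnetizations of a mean field spin system by a nonlinear fixed point problem. They were found for the Sherrington--Kirkpatrick (SK) model \cite{TAP}, and were later extended to rotation invariant couplings \cite{PP} and, with one Onsager coefficient per site, to general couplings \cite{OW}. Their use in inference depends on iterations that can be shown to converge.

Bolthausen \cite{Bolt} gave such an iteration for the SK model, convergent up to and on the de Almeida--Thouless (AT) line. \c{C}akmak and Opper \cite{CO}, building on vector approximate message passing \cite{VAMP,Tak}, introduced a memory-free iteration for rotation invariant couplings in a constant field. Using the dynamical functional method, they derived its convergence under the strict AT condition and computed its rate. Rigorous analyses at high temperature, including the identification of the limit with the magnetization, are in \cite{FW,FLS}. Dudeja, Lu and Sen \cite{DLS} proved the same effective dynamics for deterministic matrices conjugated by random signs. They require the entries of the iteration matrix, and the off-diagonal entries of its square, to be at most $N^{-1/2+o(1)}$, and its rows to have asymptotically equal norms. Further universality results are in \cite{WZF,GJKP}.

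Two restrictions remain. First, this convergence theory rests on homogeneity: all sites share one Gaussian process, so that convergence is a question about a scalar recursion. Inhomogeneous models have been treated in particular settings. Bi-rotation invariant restricted Boltzmann machines are analyzed by the dynamical functional method in \cite{RBM}, and independent couplings with a variance profile at high temperature in \cite{Hachem}. Polynomial iterations with site-dependent memory terms are described in \cite{GJKP}. We know of no general convergence criterion for inhomogeneous models. Second, the results of \cite{DLS,WZF,GJKP} concern a fixed number of iterations, whereas non-asymptotic bounds are available for Haar matrices \cite{CR}.

In this paper we address both restrictions. We consider a deterministic matrix conjugated by random signs, with site-dependent fields bounded away from zero and infinity in modulus. We assume operator norm bounds on the parameters of the algorithm and the vanishing of one $\ell^4$ defect, which measures both their self-consistency and the delocalization of the linear response. Under these assumptions we obtain a necessary and sufficient criterion for convergence in the thermodynamic limit, the critical case included, and the exact rate. No homogeneity, block structure or irreducibility is needed, and the defect may vanish arbitrarily slowly. The criterion and the rate of \cite{CO} are a special case. Our description of the dynamics is non-asymptotic and covers a growing number of iterations.

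Sections~2--4 introduce the model, the TAP equations and the algorithm. Section~5 describes the effective dynamics, and Section~6 states the convergence theorem. Section~7 concerns the parameters needed by the algorithm. Section~8 compares with earlier results in special cases, and Section~9 concludes. The proofs are in the appendices.

\section{Ising models with sign invariant couplings}
The spins $s\in\{-1,1\}^N$ have a Gibbs distribution proportional to $\exp(\frac12s^\top Js+s^\top h)$. The field $h\in\RR^N$ is deterministic, and
\begin{equation}
J=ZJ_0Z,\qquad Z\doteq\operatorname{diag}(z_1,\dots,z_N),
\end{equation}
where $J_0$ is a deterministic symmetric matrix and the $z_i$ are independent uniform signs. Every ensemble that is invariant under conjugation by signs has this form after conditioning on $J_0$. This includes all rotation invariant ensembles.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, $\preceq$ for the positive semidefinite order and $\dg M$ for the diagonal part of $M$. For vectors, $|v|_2^2\doteq\|v\|^2/N$. For $N\times N$ matrices,
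\[
\tau(M)\doteq\tfrac1N\operatorname{tr}M,\qquad |M|_p^p\doteq\tfrac1N\sum_{i,j}|M_{ij}|^p,\qquad [M]_4^4\doteq\tau\big((MM^\top)^2\big),
\]
and $\langle M,M'\rangle\doteq\tau(M^\top M')$. We use freely the elementary bounds
\[
|M|_4\le[M]_4\le\|M\|,\qquad |M\circ M'|_2\le|M|_4|M'|_4,\qquad |\dg M|_2\le\min(|M|_2,|M|_4).
\]
We also use Schur's theorem: for $P\succeq0$, the map $S\mapsto P\circ S$ preserves $\preceq$, and $\|P\circ S\|\le\|S\|\max_iP_{ii}$.

\section{TAP equations}
For a diagonal matrix $V$ of Onsager coefficients, the TAP equations are
\begin{equation}\label{tap}
m=\tanh(h+\gamma),\qquad \gamma=(J-V)m.
\end{equation}
The adaptive TAP approach \cite{OW} assumes weak pair correlations and fixes $V$ by requiring that the linear response matrix carry the local susceptibilities on its diagonal. As in \cite{CO}, we use susceptibilities averaged over Gaussian cavity fields.

Let $\Sigma\succeq0$ be an $N\times N$ covariance matrix for these fields, and let $Y\sim\mathcal N(0,\Sigma)$ be independent of $Z$. Set
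\begin{equation}\label{U}
\chi_i\doteq\E\tanh'(Y_i+z_ih_i),\qquad U_i(y)\doteq\tanh(y_i+z_ih_i)-\chi_iy_i,\qquad U_i'\doteq\partial U_i/\partial y_i,
\end{equation}
and $X\doteq\operatorname{diag}(\chi_i)$. For $0\preceq S\preceq\Sigma$, let $(Y,\tilde Y)$ be a centered Gaussian pair, independent of $Z$, with both covariances equal to $\Sigma$ and with $\E Y\tilde Y^\top=S$. Define the two kernels
\begin{equation}\label{kernels}
\Q_\Sigma(S)\doteq\E[U(Y)U(\tilde Y)^\top],\qquad \Gamma_\Sigma(S)\doteq\E[U'(Y)U'(\tilde Y)^\top],
\end{equation}
and abbreviate $\Q\doteq\Q_\Sigma(\Sigma)$ and $\Gamma\doteq\Gamma_\Sigma(\Sigma)$.

With $B\doteq J_0-V$, the linear response matrix is $G\doteq(X^{-1}-B)^{-1}$. Its deviation from $X$ is measured by the symmetric matrix
\begin{equation}\label{A}
A\doteq X^{-1}(G-X)X^{-1}=B+BGB=(I-BX)^{-1}B.
\end{equation}
The self-consistency equations for the parameters $(V,\Sigma)$ are
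\begin{equation}\label{sc}
\dg A=0,\qquad \Sigma=A\Q A.
\end{equation}
They always have a solution (Section~7). We also allow approximate solutions, and define the \emph{defect}
\begin{equation}\label{defect}
\delta\doteq|A|_4+|\Sigma-A\Q A|_4+N^{-1/4}.
\end{equation}

\begin{assumption}\label{ass}
The matrix $G$ exists, and for some $K\ge1$,
\[
K^{-1}\le|h_i|\le K\ \text{ for all }i,\qquad \|A\|,\ \|B\|,\ \|\Sigma\|\le K.
\]
\end{assumption}
From now on $C$ and $c$ denote positive constants that depend only on $K$. The bound on $A$ plays the role of the condition $\chi<{\rm G}_{\max}$ in \cite{CO}. Since $|A|_4^2\le K\max_{ij}|A_{ij}|$, an exact solution of \eqref{sc} has $\delta\to0$ as soon as the entries of $A$ tend to zero uniformly as $N\to\infty$, at any speed.

\section{Iterative solution of the TAP equations}
We start from $\gamma(0)=Z\Sigma^{1/2}\zeta$, where $\zeta$ is a standard Gaussian vector independent of $Z$, and iterate
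\begin{subequations}\label{dyn}
\begin{align}
m(t)&=\tanh(h+\gamma(t)),\\
\gamma(t+1)&=ZAZ\,\big(m(t)-X\gamma(t)\big).
\end{align}
\end{subequations}
The matrix $ZAZ$ is \eqref{A} with $J$ in place of $J_0$. When the field is constant and $V$ and $\Sigma$ are multiples of the identity, \eqref{dyn} is the iteration of \cite{CO}. By \eqref{A},
\begin{equation}\label{residual}
(J-V)m(t)-\gamma(t)=Z(I-BX)Z\,\big(\gamma(t+1)-\gamma(t)\big).
\end{equation}
Both $I-BX$ and its inverse $I+AX$ have norm at most $1+K$. The fixed points of \eqref{dyn} are therefore the solutions of \eqref{tap}, and the TAP residual is comparable in both directions to the length of a step.

\section{Dynamics in the thermodynamic limit}
The effective dynamics is a Gaussian field indexed by sites and times. To define it we first absorb the defect. Let $\Sigma_*\doteq A\Q A$, write $\Q_*(S)$ and $\Gamma_*(S)$ for the kernels \eqref{kernels} formed with $\Sigma_*$, and put $\Q_*\doteq\Q_*(\Sigma_*)$, $\Gamma_*\doteq\Gamma_*(\Sigma_*)$. Appendix~\ref{appA} constructs a matrix $\tilde A$ and shows that
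\begin{equation}\label{tilde}
\tilde A\Q_*\tilde A^\top=\Sigma_*,\qquad \|\tilde A\|+\|\Sigma_*\|\le C,\qquad |\tilde A-A|_2+|\Gamma_*-\Gamma|_2\le C\delta^{1/2}.
\end{equation}
If \eqref{sc} holds exactly, then $\Sigma_*=\Sigma$ and $\tilde A=A$. Consider the matrix recursion
\begin{equation}\label{rec}
S_0\doteq0,\qquad S_{n+1}\doteq\tilde A\,\Q_*(S_n)\,\tilde A^\top,\qquad R_n\doteq\Sigma_*-S_n.
\end{equation}
The map $\Q_*(\cdot)$ is nondecreasing (Lemma~\ref{order}), so $0=S_0\preceq S_1\preceq\dots\preceq\Sigma_*$. Hence there are centered jointly Gaussian vectors $\phi(0),\phi(1),\dots$ with covariances
\begin{equation}\label{field}
\Sigma^{ts}\doteq\E[\phi(t)\phi(s)^\top]=\begin{cases}\Sigma_*,&t=s,\\ S_{\min(t,s)},&t\ne s.\end{cases}
\end{equation}
Indeed, take a Gaussian process with independent increments and covariance $S_t$ at time $t$, and add independent noise of covariance $R_t$.

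\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold. For every $N$, every $T\ge2$ and all $0\le s<t\le T$,
\begin{align}
\frac1N\sum_{i=1}^N\sup_\psi\Big|\E\psi(\gamma_i(0),\dots,\gamma_i(T))-\E\psi(\phi_i(0),\dots,\phi_i(T))\Big|&\le C^T\delta^{c/\ln T},\label{site}\\
\E\Big|\,|\gamma(t)-\gamma(s)|_2^2-2\tau(R_s)\Big|&\le C^T\delta^{c/\ln T}.\label{dist}
\end{align}
The supremum is over $C^2$ functions that are bounded by one, together with their partial derivatives of orders one and two.
\end{theorem}

As $\delta\to0$, the right-hand side vanishes uniformly for $T\le c'\ln(1/\delta)/\ln\ln(1/\delta)$, with a small $c'=c'(K)>0$.

The memory terms vanish because alternating products of $A$ and centered diagonal matrices have small entries. This mechanism was proposed as a free probability heuristic in \cite{OC}, and it is related to freeness over the diagonal \cite{Au}. In the dynamics, the diagonal matrices depend on each other and on the signs. Appendix~\ref{appB} proves a dimension-free estimate that allows for such dependence. Appendix~\ref{appC} combines it with the second-order Poincar\'e method of \cite{Chat,NPR}.

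\section{Convergence of the dynamics}
Convergence is governed by the order-preserving linear map
\begin{equation}\label{L}
\LL(S)\doteq A(\Gamma\circ S)A.
\end{equation}
Consider a sequence of models that satisfy Assumption~\ref{ass} with the same $K$. After passing to a subsequence, all the limits
\begin{equation}\label{limits}
\Delta(t,s)\doteq\lim_{N\to\infty}\frac1N\E\|\gamma(t)-\gamma(s)\|^2,\qquad \ell_n\doteq\lim_{N\to\infty}\tau(\LL^n(I))
\end{equation}
exist, because the quantities are bounded in $N$. Define
\begin{equation}\label{mu}
\mu\doteq\limsup_{n\to\infty}\ell_n^{1/n}.
\end{equation}
We call $\mu\le1$ the \emph{generalized AT criterion}.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold with a fixed $K$.
\begin{enumerate}
\item[(a)] For every $N$, every $T\ge2$ and all $0\le s<t\le T$,
\[
\frac1N\E\|\gamma(t)-\gamma(s)\|^2\le C\,\tau(\LL^s(I))+C^T\delta^{c/\ln T}.
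\]
\item[(b)] Take any sequence along which $\delta\to0$ and the limits \eqref{limits} exist. For $t>s$, the number $\Delta(t,s)=\Delta_s$ depends only on $s$ and is nonincreasing in $s$. Moreover,
\begin{equation}\label{main}
\lim_{s\to\infty}\Delta_s=0\iff\mu\le1,\qquad\qquad \lim_{s\to\infty}\Delta_s^{1/s}=\min(\mu,1).
\end{equation}
If $\mu>1$, then $0<\lim_s\Delta_s\le C\ln\mu$.
\end{enumerate}
\end{theorem}

By \eqref{residual}, in the setting of (b) the mean squared TAP residual vanishes, as $N\to\infty$ and then $t\to\infty$, exactly when $\mu\le1$.

The number $\mu$ is defined through normalized traces, so it need not be the limit of the spectral radius of $\LL$. For diagonal $\Sigma$ the kernel $\Gamma$ is diagonal, and
\begin{equation}\label{diagcase}
\tau(\LL^n(I))=\tfrac1N\mathbf 1^\top\big((A\circ A)\Gamma\big)^n\mathbf 1.
\end{equation}
The dichotomy \eqref{main} resembles the extinction criterion for branching processes with a symmetric kernel \cite{BJR}, with $R_n$ in the role of the survival probability. Here the recursion is matrix-valued, and the estimates must be uniform in the dimension. They are given in Appendix~\ref{appD}.

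\section{Algorithmic considerations}
Once the parameters are known, each iteration needs one matrix--vector product. If $\Sigma$ is diagonal, the algorithm uses $Z$ only through $J$. The next result, proved in Appendix~\ref{appE}, shows that the equations \eqref{sc} place no restriction on the model.

\begin{proposition}\label{exist}
For every symmetric $J_0$ and every $h$, the equations \eqref{sc} have a solution $(V,\Sigma)$. If $\|J_0\|\le1/12$, there is a solution with $\|A\|,\|B\|,\|\Sigma\|\le1$.
\end{proposition}

For such a solution, the remaining hypotheses of Theorem~\ref{thm2}(b) are the bounds of Assumption~\ref{ass} and $|A|_4\to0$. Given $\Sigma$, the matrix $V$ is found by convex minimization. The existence of $\Sigma$ comes from Brouwer's theorem, and we make no claim about the cost of finding it in general.

\section{Comparison with earlier results in special cases}
\subsection{Rotation invariant and block rotation invariant couplings}
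Split the sites into a fixed number of groups with positive limiting proportions. Let $\Pi_a$ be the coordinate projection on group $a$, and let $\tau_a(M)$ be the average of $M_{ii}$ over that group. Let $J_0=O^\top J_1O$, where $J_1$ is deterministic and $O$ is block diagonal with independent Haar blocks. Take fixed group-wise constant values for $h_i$, $V_{ii}$ and $\Sigma_{ii}=\kappa_a$, with $\Sigma$ diagonal. Suppose that Assumption~\ref{ass} holds and that the numbers $\tau_a(A\Pi_bA)$ converge.

For deterministic bounded $M$, concentration on the orthogonal group \cite{Meckes} shows that almost surely all entries of $O^\top MO-\sum_a\tau_a(M)\Pi_a$ are $O(\sqrt{\ln N/N})$. Hence $\delta\to0$ whenever the scalar equations $\tau_a(A)\to0$ and $\tau_a(A\Q A)\to\kappa_a$ hold. Theorem~\ref{thm2} then applies conditionally on $J_0$. By \eqref{diagcase}, $\mu$ is the Perron root of the matrix with entries $\lim\tau_a(A\Pi_bA)\,\Gamma_b$, where $\Gamma_b$ is the value of $\Gamma_{ii}$ on group $b$.

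With a single group we are in the setting of \cite{CO}. Let ${\rm R}$ and ${\rm R}'$ be the R-transform of the couplings and its derivative at $\chi$. The parameters there are $V={\rm R}I$ and $\Sigma=(1-\chi){\rm R}'I$. They give
\[
\tau(A)\to0,\qquad \tau(A^2)\to\frac{{\rm R}'}{1-\chi^2{\rm R}'},\qquad \Q=(1-\chi)(1-\chi^2{\rm R}')I,
\]
so the scalar equations hold. With $\eta\doteq\E\tanh'(Y_1+h_1)^2$ we have $\Gamma=(\eta-\chi^2)I$, and thus
\[
\mu=1-\frac{1-\eta{\rm R}'}{1-\chi^2{\rm R}'}.
\]
This is the rate found in \cite{CO}, and $\mu\le1$ is the AT condition $\eta{\rm R}'\le1$.

\subsection{Deterministic and sparse two-layer models}
Let $O$ be any orthogonal matrix of size $N/2$, and let
\[
J_0=\beta\Omega,\qquad \Omega\doteq\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad \beta>0.
\]
Let the two layers have fixed nonzero fields $h_1,h_2$. In this subsection subscripts refer to layers. For $\Sigma=\operatorname{diag}(\kappa_1I,\kappa_2I)$, let $a\in(0,\beta]$ solve $a=\beta(1-a^2\chi_1\chi_2)$, and put $V=\beta a\operatorname{diag}(\chi_2I,\chi_1I)$. Inverting a $2\times2$ matrix gives $A=a\Omega$. So \eqref{sc} becomes
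\[
\kappa_1=a^2\Q_2,\qquad \kappa_2=a^2\Q_1,\qquad \Q_l=1-\chi_l-\chi_l^2\kappa_l\in[0,1].
\]
By Brouwer's theorem there is a solution in $[0,\beta^2]^2$, independent of $N$. Theorem~\ref{thm2}(b) therefore applies at every temperature whenever $|\Omega|_4\to0$, with
\[
\mu=a^2\sqrt{\Gamma_1\Gamma_2}.
\]
An example is the fully frustrated hypercube \cite{DPTV}, where $N=2^d$ and each row of $\Omega$ has $d$ nonzero entries $\pm d^{-1/2}$. Then $|\Omega|_4=d^{-1/4}$. These entries are far larger than the $N^{-1/2+o(1)}$ allowed in \cite{DLS}.

\subsection{Site-dependent coupling strengths and fields}
Let $J_0=D_0O^\top D_1OD_0$, with $O$ Haar and with arbitrary diagonal matrices satisfying $\|D_0\|^2\|D_1\|\le1/12$. Let the fields be arbitrary within the bounds of Assumption~\ref{ass}. Appendix~\ref{appE} gives deterministic diagonal $V,\Sigma$ with $\dg\E A=0$ and $\dg\E[A\Q A]=\Sigma$, for which $\|B\|\le1/4$, $\|A\|\le1/3$ and $\|\Sigma\|\le1$. The off-diagonal means vanish by sign symmetry, and all entries are Lipschitz functions of $O$. Concentration again gives $\delta\to0$ almost surely, and $\mu\le1/9$. In this example every site may have its own effective dynamics.

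\section{Summary and outlook}
For sign invariant Ising models satisfying Assumption~\ref{ass} with vanishing defect, the memory-free dynamics converges in the thermodynamic limit exactly when $\mu\le1$, and it then converges at rate $\mu$.

These results concern the algorithm and the equations \eqref{tap}. We do not prove that the iterates approximate the Gibbs magnetization, and we do not treat $t\to\infty$ at fixed $N$. Neither do we show that the norm bounds hold for every model at low temperature. It would be interesting to remove the factor $\ln T$ from the exponent in Theorem~\ref{thm1}, and to allow fields that vanish on some sites.

\appendix

\section{The Gaussian kernels and derivation of (\ref{tilde})}\label{appA}
We use Gaussian interpolation: along a segment of covariance matrices $\Xi$, the derivative of $\E f(Y)$ is $\frac12\sum_{ab}\dot\Xi_{ab}\E\partial_{ab}f(Y)$.

\begin{lemma}\label{lip}
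Let the $z_j$ be i.i.d.\ symmetric variables in $[-1,1]$, and let $(Y,\tilde Y)$ be any centered Gaussian pair independent of them. Define the two kernels as in \eqref{U} and \eqref{kernels}, with the $\chi_j$ computed separately for $Y$ and for $\tilde Y$.
\begin{enumerate}
\item[(a)] For $j\ne k$, the $(j,k)$ entry of either kernel is at most $C(\E Y_j\tilde Y_k)^2$ in modulus.
\item[(b)] Consider also a reference pair whose covariance blocks have norm at most $C$. Suppose that each block for $(Y,\tilde Y)$ differs from the reference block by a matrix $F_1+F_2$ with $|F_1|_2\le\varepsilon_1$ and $|F_2|_4\le\varepsilon_2$. Then the kernels differ from the reference kernels by at most $C(\varepsilon_1+\varepsilon_2+\varepsilon_2^2)$ in $|\cdot|_2$.
\item[(c)] Replacing the law of the $z_j$ by another such law at total variation distance $\epsilon$ changes the reference kernels by at most $C\epsilon$ in $|\cdot|_2$.
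\end{enumerate}
\end{lemma}

\begin{proof}
The function $\theta_j(y)\doteq\E\tanh(y+z_jh_j)$ is odd and has bounded derivatives of every order. Fix $j\ne k$. Let $\alpha,\tilde\alpha$ be the variances of $Y_j,\tilde Y_k$, and let $x$ be their covariance. Both entries have the form
\[
\operatorname{Cov}(f(Y_j),\tilde f(\tilde Y_k))-x\,\E f'(Y_j)\,\E\tilde f'(\tilde Y_k),
\]
with $(f,\tilde f)=(\theta_j,\theta_k)$ or $(\theta_j',\theta_k')$. In the second case the subtracted term is zero by parity. By interpolation this expression equals $xg$, where
\[
g(\alpha,\tilde\alpha,x)\doteq\int_0^1\operatorname{Cov}_{\alpha,\tilde\alpha,rx}\big(f'(Y_j),\tilde f'(\tilde Y_k)\big)\,dr.
\]
The function $g$ is bounded, is Lipschitz on the cone of covariance matrices, and vanishes at $x=0$. So $|g|\le C\min(1,|x|)$, which gives (a).

Mark reference values by a subscript $0$ and put $v=x-x_0$. Since $xg-x_0g_0=vg+x_0(g-g_0)$,
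\[
|xg-x_0g_0|\le C\min(|v|,v^2)+C|x_0|\big(|v|+|\alpha-\alpha_0|+|\tilde\alpha-\tilde\alpha_0|\big).
\]
For $v=v_1+v_2$ we have $\min(|v|,v^2)\le2|v_1|+4v_2^2$. The first term thus contributes $C(\varepsilon_1+\varepsilon_2^2)$ to the $|\cdot|_2$ norm. The matrix of the $x_0$ has bounded entries, bounded row and column norms and bounded $|\cdot|_4$ norm. The second term thus contributes $C(\varepsilon_1+\varepsilon_2)$.

The diagonal entries are
\[
\E[\tanh(Y_j+z_jh_j)\tanh(\tilde Y_j+z_jh_j)]-x\chi_j\tilde\chi_j,\qquad \E[\tanh'(Y_j+z_jh_j)\tanh'(\tilde Y_j+z_jh_j)]-\chi_j\tilde\chi_j.
\]
Each differs from its reference value by at most $C(1+|x_0|)(|v|+|\alpha-\alpha_0|+|\tilde\alpha-\tilde\alpha_0|)$. This proves (b). In (c), both $g_0$ and the diagonal entries change by at most $C\epsilon$.
\end{proof}

We return to uniform signs.

\begin{lemma}\label{order}
The matrices $\Q_\Sigma(S)$ and $\Gamma_\Sigma(S)$ are positive semidefinite and nondecreasing in $S$. For $0\preceq R\preceq\Sigma$,
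\begin{equation}\label{exact}
\Q-\Q_\Sigma(\Sigma-R)=\bar\Gamma(R)\circ R,\qquad \bar\Gamma(R)\doteq\int_0^1\Gamma_\Sigma(\Sigma-rR)\,dr.
\end{equation}
If $\|\Sigma\|\le C$ and $K^{-1}\le|h_j|\le K$ for all $j$, then also
\begin{equation}\label{orders}
cI\preceq\Q\preceq CI,\qquad c\dg\Sigma\preceq\bar\Gamma(R)\preceq\Gamma-c\dg R,\qquad \Gamma\preceq C\dg\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Write $Y$ and $\tilde Y$ as a common part $Y_S\sim\mathcal N(0,S)$ plus independent remainders. For any vector function $F$, we have $\E[F(Y)F(\tilde Y)^\top]=\E[\bar F\bar F^\top]$ with $\bar F=\E[F(Y)\mid Y_S]$. This is positive semidefinite, and it is nondecreasing in $S$ by the conditional Jensen inequality.

Decompose $\tanh(y+z_jh_j)=\theta_j(y)+z_j\varphi_j(y)$, where
\[
\varphi_j(y)=\tfrac12\big(\tanh(y+h_j)-\tanh(y-h_j)\big)
\]
is even and has no zeros. After averaging over the signs, each kernel is a matrix of the above type plus a diagonal matrix. The diagonal entries added are $\E\varphi_j(Y_j)\varphi_j(\tilde Y_j)$ for the first kernel and $g_j(S_{jj})\doteq\E\varphi_j'(Y_j)\varphi_j'(\tilde Y_j)$ for the second. They are nonnegative and nondecreasing for the same reason. This proves the first claim. Identity \eqref{exact} is Gaussian interpolation in each entry.

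Put $\kappa=\Sigma_{jj}$. By compactness $\E\varphi_j(Y_j)^2\ge c$, so $\Q\succeq cI$. On $[0,\kappa]$, interpolation shows that $g_j$ is convex with $0\le g_j'\le C$, and $g_j(0)=0$ by parity. Also $g_j(\kappa)\ge c\kappa$ by compactness, because $\E\varphi_j'(Y_j)^2/\kappa$ tends to $\tanh''(h_j)^2>0$ as $\kappa\to0$. Consequently,
\[
g_j(\kappa)-g_j(x)\ge c(\kappa-x),\qquad g_j(x)\ge\max\big(0,\,c\kappa-C(\kappa-x)\big).
\]
Set $x=\kappa-rR_{jj}$, use $R_{jj}\le\kappa$ and integrate over $r$. This gives the two bounds on $\bar\Gamma(R)$.

Finally, $\Q_{jj}\le1$ and $\Gamma_{jj}=\operatorname{Var}\tanh'(Y_j+h_j)\le C\kappa$. By Lemma~\ref{lip}(a), the moduli of the off-diagonal entries in row $j$ of either kernel sum to at most $C(\Sigma^2)_{jj}\le C\kappa$. Diagonal dominance gives the remaining upper bounds.
\end{proof}

We now derive \eqref{tilde}. By \eqref{orders}, $\|\Sigma_*\|\le C$, and then $cI\preceq\Q_*\preceq CI$. Since $|\Sigma_*-\Sigma|_4\le\delta\le C$, Lemma~\ref{lip}(b) gives $|\Q_*-\Q|_2+|\Gamma_*-\Gamma|_2\le C\delta$. Take a polar decomposition $A\Q_*^{1/2}=(A\Q_*A)^{1/2}O$ with $O$ orthogonal, and set
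\[
\tilde A\doteq\Sigma_*^{1/2}O\Q_*^{-1/2}.
\]
Then $\tilde A\Q_*\tilde A^\top=\Sigma_*$ and $\|\tilde A\|\le C$. The Powers--St\o rmer inequality \cite{PS} states that $|P^{1/2}-P'^{1/2}|_2^2\le\tau\big(((P-P')^2)^{1/2}\big)$ for $P,P'\succeq0$, and the right side is at most $|P-P'|_2$. Hence $|\tilde A-A|_2^2\le C|A(\Q-\Q_*)A|_2\le C\delta$.

\section{Vanishing of memory terms}\label{appB}
Let $\omega,\omega'$ be independent standard Gaussian vectors. For a smooth function $F$ of $\omega$, put
\[
\bar\nabla F(\omega)\doteq\int_0^1\E_{\omega'}(\nabla F)\big(r\omega+\sqrt{1-r^2}\,\omega'\big)\,dr.
\]
We use the standard covariance identity and Gaussian Poincar\'e inequalities
\begin{equation}\label{gauss}
\operatorname{Cov}(F,F')=\E[\bar\nabla F\cdot\nabla F'],\qquad \operatorname{Var}F\le\E\|\nabla F\|^2,\qquad \E(F-\E F)^4\le C\,\E\|\nabla F\|^4.
\end{equation}

\begin{lemma}\label{had}
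For all $N\times N$ matrices, $[W\circ H]_4\le|W|_4\|H\|$.
\end{lemma}

\begin{proof}
Let $P=W\circ W$ and $P'=H\circ H$. The row and column sums of $P'$ are at most $\|H\|^2$, so $\|P'\|\le\|H\|^2$. By the Cauchy--Schwarz inequality,
\[
[W\circ H]_4^4=\frac1N\sum_{i,k}\Big(\sum_jW_{ij}W_{kj}H_{ij}H_{kj}\Big)^2\le\tau(PP^\top P'P'^\top)\le\|P'\|^2|P|_2^2\le\|H\|^4|W|_4^4.\qedhere
\]
\end{proof}

\begin{lemma}\label{word}
Let $M_1,\dots,M_k$ be deterministic, with $\|M_a\|\le1$ and $|M_a|_4\le\delta_0$. Let $d_1,\dots,d_k$ be smooth functions of $\omega$ with values in $[-1,1]^N$, with $\E d_a=0$, and with Jacobians of operator norm at most $L$, where $L\ge1$. Put $D_a=\operatorname{diag}(d_a)$ and $W=M_1D_1M_2\cdots D_{k-1}M_k$. Then, with an absolute constant $C$,
\[
(\E|W|_4^4)^{1/4}+\big[\E(WD_k)\big]_4\le(CkL^2)^{2+\log_2k}\,\delta_0.
\]
\end{lemma}

\begin{proof}
Call $W_{a,b}\doteq M_aD_a\cdots D_{b-1}M_b$ a subword of length $b-a+1$. All subwords have norm at most one. Let $v_j$ be the largest value of $(\E|W_{a,b}|_4^4)^{1/4}$ over subwords of length at most $2^j$, so that $v_0\le\delta_0$. We show that $v_{j+1}\le CkL^2v_j$. After relabeling, it suffices to bound $W_{1,n}$ for $2\le n\le2^{j+1}$.

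\emph{Fluctuations.} Put $P_a=W_{1,a}\circ W_{1,a}$ and $P_a'=W_{a+1,n}\circ W_{a+1,n}$. Both have norm at most one. The product rule gives
\[
\|\nabla(W_{1,n})_{il}\|\le L\sum_{a<n}(P_aP_a')_{il}^{1/2}.
\]
Also $|P_aP_a'|_2^2\le\min(|W_{1,a}|_4^4,|W_{a+1,n}|_4^4)$, and one of these two subwords has length at most $n/2$. By \eqref{gauss} and Minkowski's inequality,
\[
(\E|W_{1,n}-\E W_{1,n}|_4^4)^{1/4}\le CkL\,v_j.
\]

\emph{The mean.} Take $a=\lceil n/2\rceil$ and write $(W_{1,n})_{il}=\sum_pd_{a,p}(W_{1,a})_{ip}(W_{a+1,n})_{pl}$. Apply the covariance identity to the centered factor $d_{a,p}$. Define $(H_b)_{pq}=\bar\nabla d_{a,p}\cdot\nabla d_{b,q}$, so that $\|H_b\|\le L^2$. We obtain
\[
\E W_{1,n}=\sum_{b<a}\E\big[W_{1,b}(W_{b+1,a}\circ H_b^\top)W_{a+1,n}\big]+\sum_{a<b<n}\E\big[W_{1,a}(W_{a+1,b}\circ H_b)W_{b+1,n}\big].
\]
Every subword inside an entrywise product has length at most $n/2$. By Lemma~\ref{had}, $|\E W_{1,n}|_4\le[\E W_{1,n}]_4\le kL^2v_j$.

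This proves the recursion, which we use $\lceil\log_2k\rceil$ times. The same integration by parts with $a=k$ gives
\[
\E(WD_k)=\sum_{b<k}\E\big[W_{1,b}(W_{b+1,k}\circ H_b^\top)\big],
\]
and Lemma~\ref{had} bounds this at the cost of one more factor $kL^2$.
\end{proof}

\section{Derivation of Theorem~\ref{thm1}}\label{appC}
The left-hand sides of \eqref{site} and \eqref{dist} are always at most $C^T$, so we may assume $\delta\le1$.

\subsection{A smooth and exactly centered dynamics}
Let $\omega=(\xi,\zeta)$ be standard Gaussian in $\RR^{2N}$ and realize the signs as $z_j=\operatorname{sign}\xi_j$. The vectors $\hat y^t\doteq Z\gamma(t)$ satisfy
\[
\hat y^0=\Sigma^{1/2}\zeta,\qquad \hat y^{t+1}=A\big(\tanh(\hat y^t+Zh)-X\hat y^t\big).
\]
Fix a smooth odd function $\sigma:\RR\to[-1,1]$ that equals the sign outside $[-1,1]$. For $\epsilon\in(0,1]$ put $\Theta_j(y,\xi_j)\doteq\tanh(y+h_j\sigma(\xi_j/\epsilon))$. Define $y^0=\hat y^0$ and
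\[
b_j^t\doteq\E\,\partial_y\Theta_j(y_j^t,\xi_j),\qquad u_j^t\doteq\Theta_j(y_j^t,\xi_j)-b_j^ty_j^t,\qquad y^{t+1}\doteq Au^t.
\]
The vectors $y^t$ and $u^t$ are odd in $\omega$, hence centered. The variables $d_j^t\doteq\partial_y\Theta_j(y_j^t,\xi_j)-b_j^t$ lie in $[-1,1]$ and are centered by construction.

By the chain rule, for $t\le T$ the Jacobians of $y^t,u^t,d^t$ have norm at most $L\doteq C_0^T/\epsilon$, for some $C_0=C_0(K)\ge2$. We write $a\lesssim b$ for $a\le L^{C\ln T}b$. This notation is never iterated over time.

Let $M$ be deterministic with $\|M\|\lesssim1$. Put $D^t=\operatorname{diag}(d^t)$ and
\[
W_M^{t,r}\doteq MD^tAD^{t-1}\cdots D^{r+1}A\quad(r<t),\qquad W_M^{t,t}\doteq M.
\]
Define
\[
w_i(M)\doteq\sum_{0\le r\le t\le T}\Big(\E\max_k(W_M^{t,r})_{ik}^2\Big)^{1/2},\qquad w_i\doteq w_i(A).
\]
Since $\max_kW_{ik}^2\le(\sum_kW_{ik}^4)^{1/2}$, Lemma~\ref{word}, applied to rescaled matrices, gives
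\begin{equation}\label{w}
|w(M)|_2\lesssim|M|_4+\delta,\qquad |w|_2\lesssim\delta.
\end{equation}
For $x=Mu^t$, the chain rule gives
\[
\frac{\partial x_i}{\partial\xi_k}=\sum_{r\le t}(W_M^{t,r})_{ik}\,\partial_\xi\Theta_k(y_k^r,\xi_k),\qquad \nabla^2x_i=\sum_{r\le t}\sum_k(W_M^{t,r})_{ik}\,\mathcal H_k^r.
\]
Here $v^\top\mathcal H_k^rv$ is the Hessian form of $\Theta_k$ at $(y_k^r,\xi_k)$, evaluated on $(\nabla y_k^r\cdot v,\nabla\xi_k\cdot v)$. For unit vectors $v$ we have $\sum_k|v^\top\mathcal H_k^rv|\le C\epsilon^{-2}(L^2+1)$. Therefore
\begin{equation}\label{deriv}
\|\nabla x_i\|\lesssim1,\qquad \big(\E\|\nabla^2x_i\|^2\big)^{1/2}+\max_k\big(\E(\partial x_i/\partial\xi_k)^2\big)^{1/2}\lesssim w_i(M).
\end{equation}

\subsection{Gaussian approximation at two sites}
For centered $F$, put $\mathsf S(F,F')\doteq\bar\nabla F\cdot\nabla F'$. By \eqref{gauss},
\begin{equation}\label{stein}
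\E[F\,f(F_1,\dots,F_n)]=\sum_b\E[\partial_bf\;\mathsf S(F,F_b)],\qquad \E\,\mathsf S(F,F')=\E FF'.
\end{equation}
The Poincar\'e and Jensen inequalities give
\begin{equation}\label{sd}
\big(\operatorname{Var}\mathsf S(F,F')\big)^{1/2}\le\sup\|\nabla F\|\,(\E\|\nabla^2F'\|^2)^{1/2}+\sup\|\nabla F'\|\,(\E\|\nabla^2F\|^2)^{1/2}.
\end{equation}

Let $\cC^{ts}\doteq\E[y^t(y^s)^\top]$. Let $(Y^t)_{t\le T}$ be centered Gaussian with these covariances and independent of $\xi$. Fix sites $j,k$, possibly equal. Let $F$ list the variables $y_j^t,y_k^t$ for $t\le T$ together with $\xi_j,\xi_k$. Let $F^G$ be an independent copy of the same list with $Y$ in place of $y$.

The covariances of $F$ and $F^G$ differ only in entries such as $\E y_j^t\xi_k=\E\,\partial y_j^t/\partial\xi_k$. By \eqref{deriv} and \eqref{sd}, each variable $\mathsf S(F_a,F_b)-\E F_a^GF_b^G$ thus has $L^2$ norm $\lesssim w_j+w_k$. By \eqref{stein},
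\[
\frac d{dr}\E f(\sqrt rF+\sqrt{1-r}F^G)=\frac12\sum_{a,b}\E\Big[\partial_{ab}f\cdot\big(\mathsf S(F_a,F_b)-\E F_a^GF_b^G\big)\Big].
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{clt}
|\E f(F)-\E f(F^G)|\lesssim w_j+w_k\qquad\text{whenever }|\partial_{ab}f(v)|\lesssim1+\|v\|.
\end{equation}

\subsection{The covariance matrix}
Let $Q^{ts}\doteq\E[u^t(u^s)^\top]$. Let $\hat Q^{ts}$ be the first kernel of Lemma~\ref{lip} for the pair $(Y^t,Y^s)$, with $\sigma(\xi_j/\epsilon)$ in place of $z_j$. Its coefficients are $\hat b_j^t\doteq\E\,\partial_y\Theta_j(Y_j^t,\xi_j)$. We claim that
\begin{equation}\label{cov}
|Q^{ts}-\hat Q^{ts}|_2\lesssim\delta^{1/4}\qquad(t,s\le T).
\end{equation}

Put $M=Q^{ts}-\hat Q^{ts}$. By \eqref{clt}, $|b_j^t-\hat b_j^t|\lesssim w_j$, and a second application gives $|M_{jk}|\lesssim w_j+w_k$. These entrywise bounds cannot be summed over a row. We upgrade them by using $M$ itself as the matrix of one more step.

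The Poincar\'e inequality gives $\|Q^{ts}\|,\|\cC^{ts}\|\le L^2$. By Lemma~\ref{lip}(a), the absolute row and column sums of $\hat Q^{ts}$ are $\lesssim1$. Hence $\|M\|\lesssim1$, and by \eqref{w},
\[
|M|_4^4\lesssim\frac1N\sum_{j,k}M_{jk}^2(w_j^2+w_k^2)\lesssim\delta^2,\qquad |\langle M,\hat Q^{ts}\rangle|\lesssim\frac1N\sum_jw_j\lesssim\delta.
\]
With $x=Mu^s$ we have $\langle M,Q^{ts}\rangle=\frac1N\sum_j\E x_ju_j^t$. By \eqref{stein},
\[
\E x_ju_j^t=\E\big[d_j^t\,\mathsf S(x_j,y_j^t)\big]+\E\big[\partial_\xi\Theta_j(y_j^t,\xi_j)\,\mathsf S(x_j,\xi_j)\big].
\]
As $d_j^t$ is centered, the first term is $\lesssim w_j+w_j(M)$ in modulus, by \eqref{deriv} and \eqref{sd}. The variable $\mathsf S(x_j,\xi_j)$ is the $\xi_j$ coordinate of $\bar\nabla x_j$. So the second term is $\lesssim w_j(M)$ in modulus, by \eqref{deriv} and Jensen's inequality. Averaging over $j$ and using \eqref{w}, we get
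\[
|\langle M,Q^{ts}\rangle|\lesssim|M|_4+\delta\lesssim\delta^{1/2}.
\]
Since $|M|_2^2=\langle M,Q^{ts}\rangle-\langle M,\hat Q^{ts}\rangle$, this proves \eqref{cov}.

\subsection{Comparison with the field (\ref{field})}
Let $\vartheta\doteq\sqrt\epsilon+L^{C_1\ln T}\delta^{1/4}$, with $C_1=C_1(K)$ sufficiently large. At time zero, $|\cC^{00}-\Sigma^{00}|_4\le\delta$. For $t\ge1$ we have $\Sigma^{t0}=0$, while Gaussian integration by parts gives $\cC^{t0}=\E[W_A^{t-1,0}D^0]\,\Sigma$. The second bound of Lemma~\ref{word} gives $|\cC^{t0}|_4\le[\cC^{t0}]_4\lesssim\delta$.

Put $e_{-1}=0$ and $e_n\doteq\max_{t,s\le n}|Q^{ts}-\Q_*(\Sigma^{ts})|_2$. We have
\[
\cC^{t+1,s+1}=AQ^{ts}A,\qquad \Sigma^{t+1,s+1}=\tilde A\Q_*(\Sigma^{ts})\tilde A^\top.
\]
By \eqref{tilde}, $|\cC^{ts}-\Sigma^{ts}|_2\le Ce_{n-1}+C\delta^{1/2}$ for $1\le t,s\le n$. Apply Lemma~\ref{lip}(b) and (c) with reference pair $(\phi(t),\phi(s))$, and use \eqref{cov}. This gives $e_n\le Ce_{n-1}+C\vartheta$ for $n\le T$, where $C$ depends neither on $\epsilon$ nor on $T$. It follows that
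\begin{equation}\label{diagclose}
|\dg(\cC^{ts}-\Sigma^{ts})|_2\le C^T\vartheta\qquad(t,s\le T).
\end{equation}

\subsection{Return to the original dynamics}
Interpolation gives $|\hat b_j^t-\chi_j|\le C\epsilon+C|\cC_{jj}^{tt}-\Sigma_{jj}|$. Together with $|b_j^t-\hat b_j^t|\lesssim w_j$ and \eqref{diagclose}, this gives $|b^t-\chi|_2\le C^T\vartheta$. As $|b_j^t-\chi_j|\le1$,
\[
(b_j^t-\chi_j)^2\cC_{jj}^{tt}\le K(b_j^t-\chi_j)^2+|b_j^t-\chi_j|\,|\cC_{jj}^{tt}-\Sigma_{jj}|,
\]
so the average of the left side over $j$ is at most $C^T\vartheta^2$. Let $p_t^2\doteq\E|\hat y^t-y^t|_2^2$. Subtracting the two dynamics, we find $p_0=0$ and
\[
p_{t+1}\le Cp_t+C\sqrt\epsilon+C\Big(\frac1N\sum_j(b_j^t-\chi_j)^2\cC_{jj}^{tt}\Big)^{1/2}.
\]
Thus $p_t\le C^T\vartheta$ for $t\le T$.

For \eqref{site}, write $y_i=(y_i^0,\dots,y_i^T)$. Replacing $\gamma_i=z_i\hat y_i$ by $z_iy_i$ costs at most $\sum_tp_t$ on average over $i$. In the identity
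\[
\psi(z_iy_i)=\tfrac{1+z_i}2\psi(y_i)+\tfrac{1-z_i}2\psi(-y_i),
\]
replacing $z_i$ by $\sigma(\xi_i/\epsilon)$ on the right costs $C\epsilon$ in expectation. By \eqref{clt}, the resulting expectation differs from $\E\psi(Y_i)$ by $\lesssim w_i$. By interpolation, $|\E\psi(Y_i)-\E\psi(\phi_i)|\le\sum_{t,s}|\cC_{ii}^{ts}-\Sigma_{ii}^{ts}|$. All these bounds are uniform in $\psi$. So the left side of \eqref{site} is at most $C^T\vartheta$.

For \eqref{dist}, note that $\E|y^t|_2^2$ and $\E|\hat y^t|_2^2$ are at most $C^T$. Replacing $\hat y$ by $y$ therefore costs $C^T\vartheta$. By the Poincar\'e inequality, $|y^t-y^s|_2^2$ has standard deviation $\lesssim N^{-1/2}\le\delta$. By \eqref{diagclose}, its mean is within $C^T\vartheta$ of $2\tau(R_s)$. So the left side of \eqref{dist} is also at most $C^T\vartheta$.

Finally let $n=C_1\ln T\ge1$ and $\epsilon=C_0^T\delta^{1/(8n)}$. If $\epsilon\le1$, then $L^n=\delta^{-1/8}$ and $\vartheta\le2C_0^T\delta^{1/(16n)}$. If $\epsilon>1$, then $C_0^T\delta^{1/(16n)}>1$ and the trivial bound $C^T$ suffices. \qed

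\section{Derivation of Theorem~\ref{thm2}}\label{appD}
Let $\mathsf D\doteq\dg\Sigma_*$, and let $\Gamma_n\doteq\bar\Gamma(R_n)$ be formed with $\Sigma_*$. By \eqref{tilde}, \eqref{rec} and Lemma~\ref{order},
\begin{gather}
R_{n+1}=\tilde A(\Gamma_n\circ R_n)\tilde A^\top,\qquad \Sigma_*=R_0\succeq R_1\succeq\dots\succeq0,\label{Rrec}\\
c\mathsf D\preceq\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_*\preceq C\mathsf D,\qquad \Gamma_*-\Gamma_n\succeq c\dg R_n.\label{Gorder}
\end{gather}
Interpolation in each entry also gives
\begin{equation}\label{Gclose}
|\Gamma_*-\Gamma_n|_2\le C|R_n|_2\le C\tau(R_n)^{1/2}.
\end{equation}

We use the following \emph{continuity property}. Consider an expression built from matrices of norm at most $C$ by $n$ operations, each a matrix product or an entrywise product with a positive semidefinite matrix. By Schur's theorem, all intermediate results have norm at most $C^n$. Each of $|MM'|_2$, $|M'M|_2$ and $|M\circ M'|_2$ is at most $\|M\||M'|_2$. Changing the ingredients by $\varepsilon$ in $|\cdot|_2$ therefore changes the expression by at most $C^n\varepsilon$ in $|\cdot|_2$. In particular, we can exchange $\tilde A$ with $A$, and $\Gamma_*$ with $\Gamma$, at cost $C^n\delta^{1/2}$.

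\subsection{The upper bound}
Replace every $\Gamma_n$ in \eqref{Rrec} by the larger matrix $\Gamma_*$, and use $R_0\preceq CI$. By continuity,
\[
\tau(R_s)\le C\tau(\LL^s(I))+C^s\delta^{1/2}.
\]
Together with \eqref{dist}, this proves part (a).

In the setting of part (b), \eqref{dist} shows that $\rho_s\doteq\lim_N\tau(R_s)$ exists and that $\Delta(t,s)=2\rho_s$ for $t>s$. The sequence $\rho_s$ is nonincreasing, with a limit $\rho\ge0$. Since $\rho_s\le C\ell_s$,
\begin{equation}\label{upper}
\limsup_s\rho_s^{1/s}\le\min(\mu,1).
\end{equation}

Define $\cA(S)\doteq ASA$, $\cG_s(S)\doteq\Gamma_s\circ S$ and $\LL_s\doteq\cA\cG_s$. The maps $\cA$ and $\cG_s$ preserve $\preceq$ and are self-adjoint for $\langle\cdot,\cdot\rangle$. We pass to a further subsequence along which all the countably many bounded scalar quantities below converge. Let $\ell_n^{(s)}\doteq\lim_N\tau(\LL_s^n(I))$.

\subsection{Convergence implies the criterion and the exact rate}
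Suppose that $\rho=0$, and fix $s$. By \eqref{Gorder}, $\Gamma_k\succeq c\Gamma_s$ for $k<s$ and $\Gamma_k\succeq\Gamma_s$ for $k\ge s$, where we take $c\le1$. Also $R_0=\tilde A\Q_*\tilde A^\top\succeq c\tilde A(\Gamma_s\circ I)\tilde A^\top$. Thus \eqref{Rrec} and continuity give
\begin{equation}\label{low}
\rho_k\ge c^{s+1}\ell_{k+1}^{(s)}\qquad(k\ge0).
\end{equation}

Next we show that, with $c$ independent of $s,n,m$,
\begin{equation}\label{super}
\ell_{mn}^{(s)}\ge\big(c\,\ell_{n+1}^{(s)}\big)^m\qquad(n\ge1,\ m\ge2\text{ even}).
\end{equation}
The map $\mathcal T\doteq\cA(\cG_s\cA)^{n-1}$ preserves $\preceq$ and is self-adjoint, and $\LL_s^n=\mathcal T\cG_s$. Let $E_{jj}$ be the diagonal matrix units. Then $\mathsf k_{ij}\doteq\mathcal T(E_{jj})_{ii}$ defines a symmetric matrix with nonnegative entries. Put $\mathsf H=\mathsf D^{1/2}\mathsf k\,\mathsf D^{1/2}$ and $v=N^{-1/2}\mathsf D^{1/2}\mathbf 1$, so that $\|v\|\le C$. Since $\Gamma_s\preceq C\mathsf D$,
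\[
\tau(\LL_s^{n+1}(I))=\tau(\cA\cG_s\mathcal T\cG_s(I))\le C\,v^\top\mathsf Hv.
\]
For $S\succeq0$ we have $\cG_s(S)\succeq c\,\mathsf D\dg S$. Using this $m$ times, and then $\mathsf D\preceq CI$, we obtain
\[
\tau(\LL_s^{mn}(I))\ge\frac{c^m}N\mathbf 1^\top(\mathsf k\mathsf D)^m\mathbf 1\ge\frac{c^m}C\,v^\top\mathsf H^mv.
\]
For even $m$, Jensen's inequality for the spectral measure of $\mathsf H$ gives $(v^\top\mathsf Hv)^m\le\|v\|^{2m-2}\,v^\top\mathsf H^mv$. These three bounds prove \eqref{super}.

Combine \eqref{low} for $k=mn-1$ with \eqref{super}, and let $m\to\infty$. Since $\rho_k$ is monotone,
\[
\liminf_k\rho_k^{1/k}\ge\big(c\,\ell_{n+1}^{(s)}\big)^{1/n}.
\]
As $\rho_s\to0$, \eqref{Gclose} and continuity give $\ell_{n+1}^{(s)}\to\ell_{n+1}$ for $s\to\infty$. Taking then the upper limit in $n$, we find $\liminf_k\rho_k^{1/k}\ge\mu$. With \eqref{upper}, this proves
\begin{equation}\label{dir1}
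\rho=0\quad\Longrightarrow\quad\mu\le1\ \text{ and }\ \lim_k\rho_k^{1/k}=\mu.
\end{equation}

\subsection{Non-convergence violates the criterion}
Suppose that $\rho>0$, and fix $n\ge1$. Let $o(1)$ denote errors that vanish as $N\to\infty$ and then $s\to\infty$. Put
\[
R\doteq R_s,\qquad P\doteq\Gamma_s\circ R,\qquad r_q\doteq\frac1N\sum_jR_{jj}^q.
\]
Then $r_1=\rho+o(1)$ and $r_3\ge r_1r_2\ge r_1^3$. Since $\dg R\preceq\mathsf D$, \eqref{Gorder} provides $c_0=c_0(K)>0$ such that
\[
\Gamma_s-c_0\dg R\succeq0,\qquad \Gamma_s+c_0\dg R\preceq\Gamma_*.
\]
Let $\mathcal F(S)\doteq c_0(\dg R)\circ S$, and consider the polynomial
\[
p(x)\doteq\Big\langle P,\ \big(\cA(\cG_s-\mathcal F)+x\cA\mathcal F\big)^n(R)\Big\rangle.
\]
Both $\cG_s-\mathcal F$ and $\mathcal F$ preserve $\preceq$, so $p$ has nonnegative coefficients. Comparison with $\Gamma_*$, and $P,R\preceq CI$, give
\begin{equation}\label{p2}
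p(2)\le C\ell_n+o(1).
\end{equation}

We have $\tilde AP\tilde A^\top=R_{s+1}$ and $|R_s-R_{s+1}|_2^2\le C\tau(R_s-R_{s+1})=o(1)$. Hence $|\cA(P)-R|_2=o(1)$. Up to $o(1)$ in $|\cdot|_2$, the matrix $R$ is therefore fixed by $\LL_s$, and $P$ is fixed by its adjoint $\cG_s\cA$. By continuity,
\begin{align*}
p(1)&=\langle P,R\rangle+o(1),\\
p'(1)&=\sum_{k=0}^{n-1}\big\langle\cA(\cG_s\cA)^k(P),\ \mathcal F\LL_s^{n-1-k}(R)\big\rangle=n\,c_0r_3+o(1).
\end{align*}
From $c_0\dg R\preceq\Gamma_s\preceq CI$ we get $c_0r_3\le\langle P,R\rangle\le Cr_2$. It follows that $p(1)\ge c\rho^3+o(1)$ and $p'(1)/p(1)\ge cn\rho+o(1)$. Jensen's inequality, applied to the normalized coefficients of $p$, gives
\[
p(2)\ge p(1)\,2^{p'(1)/p(1)}.
\]
With \eqref{p2} we conclude that $\ell_n\ge c\rho^3\,2^{cn\rho}$ for every $n$. Hence
\begin{equation}\label{dir2}
\rho>0\quad\Longrightarrow\quad\mu\ge2^{c\rho}>1.
\end{equation}
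In this case $\rho_s^{1/s}\to1$. Statements \eqref{dir1} and \eqref{dir2} prove part (b). \qed

\section{Derivation of Proposition~\ref{exist}}\label{appE}
Given $\Sigma\succeq0$, form $X$, which satisfies $0\prec X\preceq I$. On diagonal matrices $\Lambda\succ J_0$, the function
\[
\operatorname{tr}(X\Lambda)-\ln\det(\Lambda-J_0)
\]
is strictly convex and tends to $+\infty$ at the boundary and at infinity. At its minimizer, $G=(\Lambda-J_0)^{-1}$ satisfies $\dg G=X$. So $V=\Lambda-X^{-1}$ gives $\dg A=0$. The Hessian $G\circ G$ is positive definite, so $V$ and $A$ depend continuously on $\Sigma$.

We bound $A$ uniformly in $\Sigma$. First, $\|G\|\le\operatorname{tr}X\le N$. The Schur complement formula gives $V_{ii}=(J_0)_{ii}+v_i^\top G^{(i)}v_i$. Here $v_i$ is column $i$ of $J_0$ without its $i$th entry, and $G^{(i)}$ is the inverse of $\Lambda-J_0$ with row and column $i$ removed. By eigenvalue interlacing, $\|G^{(i)}\|\le\|G\|\le N$. Hence $V$ and $A=B+BGB$ are bounded in terms of $N$ and $J_0$ only. Also $\|\Q\|\le\operatorname{tr}\Q\le N$. The continuous map $\Sigma\mapsto A\Q A$ thus sends the positive semidefinite cone into a bounded subset of it. Brouwer's theorem gives a fixed point.

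Now let $\|J_0\|\le1/12$. Consider the map
\[
(V,\Sigma)\longmapsto\big(\dg(J_0+BGB),\ A\Q A\big)
\]
on the convex set of diagonal $V$ with $\|V\|\le1/6$ and of $0\preceq\Sigma\preceq I$. There $\|B\|\le1/4$, $\|G\|\le4/3$, $\|BGB\|\le1/12$ and $\|A\|\le1/3$. By \eqref{exact}, $\Q=\Q_\Sigma(0)+\bar\Gamma(\Sigma)\circ\Sigma$. The first term is diagonal with entries at most one, and $\bar\Gamma(\Sigma)_{ii}\le1$, so $\|\Q\|\le2$. The map therefore preserves the set, and any fixed point solves \eqref{sc}.

For random $J_0$ with $\|J_0\|\le1/12$, apply the same argument to the diagonal parts of the expectation of this map. This gives the parameters used in Section~8.3. \qed

\end{document}
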